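# A necessary and sufficient convergence condition for a trust-region SQP algorithm with damped BFGS updates on linearly constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonmonotone trust-region algorithm of Chen and Zhang uses a regularized normal step. Its theory assumes bounded Hessian approximations, whereas its implementation generates them by Powell's damped BFGS formula. We determine when this formula can replace the assumption, for problems with linear equality constraints of full rank and a positive definite reduced Hessian. Let $\pi_k$ be the product of the first $k$ worst-case contraction factors of the normal step. The solution is a limit point of every run with bounded iterates and radii bounded away from zero, for every such objective, if and only if $\sum 5^{-k}\pi_k^{-2}=\infty$. For the original regularization this means $\sigma^2\ge\sqrt5-1$, where $\sigma$ is the least singular value of the constraint matrix. We also construct a quadratic program in two variables with a unique, nondegenerate solution. On it, the algorithm started with the identity matrix converges to a nonstationary point from every point within the initial trust-region radius of the solution, apart from countably many lines.

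**MSC:** 65K05; 90C53; 90C55

**Keywords:** Trust-region method; Damped BFGS update; Normal step; Constrained optimization

## 1. Introduction

We consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1.1}$$

where $x\in\mathbb R^n$ and $c:\mathbb R^n\to\mathbb R^m$ is affine, $m<n$. The matrix $A=(\nabla c_1,\dots,\nabla c_m)$ has least singular value $\sigma>0$, and the columns of $Z$ are an orthonormal basis of $\ker A^T$. We write $g=\nabla f$, $g_k=g(x_k)$ and so on. The norm $\|\cdot\|$ is Euclidean, and $B\succeq H$ means that $B-H$ is positive semidefinite.

**Definition 1.1** (see [3]). A point $x$ is *substationary* for (1.1) if $Z^Tg(x)=0$. It is *stationary* if also $c(x)=0$.

Chen and Zhang [3] combined the penalty rule of Gomes et al. [5] with the nonmonotone acceptance test of Toint [17]. Their normal subproblem contains the regularizing term $\frac12\|v\|^2$, which makes it strictly convex. Their Theorem 3.16 asserts that some limit point is substationary, under hypotheses that include boundedness of the Hessian approximations $B_k$. In their experiments, $B_k$ comes from Powell's safeguarded (damped) BFGS formula [11]. We ask how far the theorem can be extended to cover this choice.

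An obstacle appears already for

$$\min\ \tfrac12\left(\xi_2^2-\xi_1^2/\delta\right)\quad\text{s.t.}\quad\sigma\xi_1=0,\tag{1.2}$$

where $\delta>0$. The only stationary point is the origin. It is the global solution, it is regular, and it satisfies the second-order sufficient condition. Take $B_0=I$ and $\delta$ small. If $\sigma=2$, the algorithm converges to the origin from every starting point. If $\sigma=\sqrt\delta$, it converges to a nonstationary point from almost every starting point within the initial trust-region radius of the origin.

The reason is that the regularization makes the infeasibility decrease only linearly. The steps can then keep a direction of negative curvature, and each damped update multiplies the reduced part of $B_k$ by nearly five.

Powell's rate analysis of the damped update [12] takes convergence of the iterates as a hypothesis, and he later observed that the update can produce very ill-conditioned matrices [14]. Reduced Hessian methods skip the update when the normal component of the step is large [2,10]. For unconstrained trust-region methods, $\|B_k\|=O(k)$ suffices for convergence [13]; see [8,15] for recent work in which a growth bound is assumed. Dai [4] and Mascarenhas [9] made line-search BFGS methods fail on specially constructed nonconvex functions. Wächter and Biegler [18] found a failure of interior-point methods on a well-posed problem, whose cause is unrelated to the matrices. We know of no earlier necessary and sufficient condition linking the damped update to the speed of the normal steps, and of no example in which this update fails from almost every point near a nondegenerate solution.

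Section 2 states the algorithm. Section 3 proves the necessary and sufficient condition, and Section 4 treats (1.2). Section 5 relates the results to a computation reported in [3], and Section 6 discusses their scope.

## 2. Description of the algorithm

We allow regularization weights $0<\nu_k\le\bar\nu$. The method of [3] is the case $\nu_k\equiv1$. For a radius $\Delta$, the normal step $v$ and the trial step $d$ solve

$$\min\ \tfrac12\|c_k+A^Tv\|^2+\tfrac12\nu_k\|v\|^2\quad\text{s.t.}\quad\|v\|_\infty\le0.8\Delta,\tag{2.1}$$

$$\min\ g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad A^Td=A^Tv,\quad\|d\|_\infty\le\Delta.\tag{2.2}$$

Using the gradient of the Lagrangian in (2.2), as in [3], only adds a constant to its objective. The merit function is

$$P(x,\lambda,\theta)=\theta\left(f(x)+\lambda^Tc(x)\right)+\tfrac12(1-\theta)\|c(x)\|^2.$$

For a new multiplier estimate $\lambda$, the predicted reduction is $\operatorname{pred}(\theta)=\theta U+(1-\theta)\Phi$, where

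$$U=-g_k^Td-\tfrac12d^TB_kd+\lambda_k^Tc_k-\lambda^T(c_k+A^Td),\qquad \Phi=\tfrac12\left(\|c_k\|^2-\|c_k+A^Td\|^2\right).$$

Write $P_j=P(x_j,\lambda_j,\theta_j)$, using the current $\theta$ when $j=k$, and let $\operatorname{pred}_j$ be the predicted reduction of the step accepted at iteration $j$. The acceptance test is

$$P_j-P(x_k+d,\lambda,\theta)\ge\eta_1\left(\operatorname{pred}_j+\dots+\operatorname{pred}_{k-1}+\operatorname{pred}(\theta)\right).\tag{2.3}$$

For an accepted step $s$, put $y=g_{k+1}-g_k$ and $\beta=s^TB_ks$. Since $c$ is affine, $y$ is also the change in the gradient of the Lagrangian. Powell's update, with its standard constant $0.2$, is

$$B_{k+1}=B_k-\frac{B_kss^TB_k}{\beta}+\frac{\bar y\bar y^T}{s^T\bar y},\qquad\bar y=ty+(1-t)B_ks,\tag{2.4}$$

where $t=1$ if $s^Ty\ge\beta/5$, and $t=0.8\beta/(\beta-s^Ty)$ otherwise. Thus $s^T\bar y=\max\{s^Ty,\beta/5\}$. The update preserves positive definiteness and multiplies the determinant by $s^T\bar y/\beta$.

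**Algorithm 2.1.**

*Step 0:* Choose $x_0$, a positive definite $B_0$, $\Delta_{\min}>0$, $\eta_1,\eta_2\in(0,1)$, $L_1>0$, $\|\lambda_0\|\le L_1$, $\mathcal N\ge0$ and an integer $M\ge0$. Set $k=0$.

*Step 1:* Stop if $x_k$ is stationary. Otherwise set $\Delta=\Delta_{\min}$ and $\theta=(1+\mathcal N(k+1)^{-1.1})\min\{1,\theta_0,\dots,\theta_{k-1}\}$.

*Step 2:* Solve (2.1) and (2.2), and choose $\lambda$ with $\|\lambda\|\le L_1$.

*Step 3:* Set $\theta:=\min\{\theta,\theta^{\sup}\}$, where $\theta^{\sup}$ is the largest $\theta'\in[0,1]$ with $\operatorname{pred}(\theta')\ge\Phi/2$.

*Step 4:* Let $i(k)$ maximize $P_j$ over $\max\{0,k-M\}\le j\le k$. If (2.3) holds neither for $j=k$ nor for $j=i(k)$, set $\Delta:=\eta_2\Delta$ and return to Step 2.

*Step 5:* Set $x_{k+1}=x_k+d$, $\lambda_{k+1}=\lambda$, $\theta_k=\theta$ and $\Delta_k=\Delta$. Apply (2.4) with $s=d$, increase $k$, and return to Step 1.

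**Remark.** Both $\theta$ and $\operatorname{pred}(\theta)$ are positive. Indeed, if $c_k\ne0$, then $\operatorname{pred}(0)=\Phi>0$. If $c_k=0$, then $\Phi=0$ and $U>0$. The results below hold for all values of $\eta_1,\eta_2,L_1,\mathcal N,M$ and all admissible multipliers.

## 3. Global convergence

We consider infinite runs and use two assumptions.

(A1) $f$ is twice continuously differentiable and $Z^T\nabla^2f(x)Z$ is positive definite for all $x$.

(A2) $\{x_k\}$ is bounded and $\inf_k\Delta_k>0$.

Under (A1), a stationary point is the unique solution of (1.1). Both parts of (A2) are hypotheses of [3, Theorem 3.16]. No bound on $B_k$ is assumed. Define

$$q_k=\frac{\nu_k}{\nu_k+\sigma^2}\le\bar q:=\frac{\bar\nu}{\bar\nu+\sigma^2}<1,\qquad\pi_k=\prod_{j<k}q_j.$$

The condition to be studied is

$$\sum_{k=0}^\infty\frac1{5^k\pi_k^2}=\infty.\tag{3.1}$$

**Lemma 3.1.** *Under (A2), $\|c_k\|$ is nonincreasing and $\|c_k\|=O(\pi_k)$. For large $k$, every trial normal step satisfies $\|v\|\le\|c_k\|/\sigma$.*

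**Proof.** Without the bound on $v$, (2.1) has the solution $v^\circ=-A(\nu_kI+A^TA)^{-1}c_k$. It satisfies $\|v^\circ\|\le\|c_k\|/\sigma$ and $\|c_k+A^Tv^\circ\|\le q_k\|c_k\|$, and its objective value is at most $\frac12q_k\|c_k\|^2$.

Comparison with $v=0$ shows that $\|c_k\|$ is nonincreasing. Hence, by (A2), $\tau v^\circ$ is feasible in (2.1) for some fixed $\tau\in(0,1]$. Convexity gives $\|c_{k+1}\|^2\le(1-\tau(1-\bar q))\|c_k\|^2$. So $c_k\to0$, and eventually $v=v^\circ$ in every trial. □

The next proof uses traces, as is customary for BFGS matrices [1]. Its main point is the negative term in (3.4).

**Lemma 3.2.** *Assume (A1), (A2) and (3.1). If $\|Z^Tg_k\|\ge\varepsilon>0$ for all large $k$, then $\|B_k\|=O(k)$.*

**Proof.** The component of $s$ in the range of $A$ has norm at most $2\|c_k\|/\sigma$. On the closed convex hull of the iterates, $\nabla^2f$ is bounded and $Z^T\nabla^2fZ$ is uniformly positive definite. Hence there are $C_1,\kappa_1>0$ with

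$$\|y\|\le C_1\|s\|,\qquad s^Ty\ge2\kappa_1\|s\|^2-C_1\|c_k\|^2.$$

Call iteration $k$ *critical* if

$$\kappa_1\|s\|^2<C_1\|c_k\|^2\quad\text{and}\quad\beta<10C_1\|s\|^2.\tag{3.2}$$

If the first inequality fails, then $s^Ty\ge\kappa_1\|s\|^2$. By the Cauchy–Schwarz inequality,

$$\frac{\bar y\bar y^T}{s^T\bar y}\preceq t\,\frac{yy^T}{s^Ty}+(1-t)\frac{B_kss^TB_k}{\beta},$$

so $B_{k+1}\preceq B_k+yy^T/s^Ty$.

If the second inequality fails, then $|s^Ty|\le\beta/10$, so $s^T\bar y=\beta/5$ and $1-t\le3/11$. From $\bar y\bar y^T\preceq2yy^T+2(1-t)^2B_kss^TB_k$ and $10(3/11)^2<1$ we get $B_{k+1}\preceq B_k+10yy^T/\beta$.

Thus a noncritical iteration increases each of $\operatorname{tr}B_k$ and $\operatorname{tr}Z^TB_kZ$ by at most $C_2=\max\{C_1^2/\kappa_1,C_1\}$. Put $T_k=C_2+\operatorname{tr}Z^TB_kZ$.

Now let $k$ be large and critical. By (3.2) and Lemma 3.1, $\|s\|_\infty<\Delta_k$ and $\|y\|\le\varepsilon/2$. Hence $Z^TB_ks=-Z^Tg_k$, and the Cauchy–Schwarz inequality in the $B_k$ inner product gives $\|Z^Tg_k\|^2\le\beta T_k$. Together with (3.2), this yields

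$$T_k\|c_k\|^2\ge\kappa_2:=\frac{\varepsilon^2\kappa_1}{10C_1^2},\qquad t\ge\frac{0.8\beta}{11C_1\|s\|^2}\ge\frac{8\kappa_2}{11\,T_k\|c_k\|^2}.\tag{3.3}$$

Moreover, $\|Z^T\bar y\|\le(1-t/2)\|Z^Tg_k\|$ and $s^T\bar y\ge\beta/5$. Therefore

$$T_{k+1}\le T_k+\left(5(1-t/2)^2-1\right)\frac{\|Z^Tg_k\|^2}{\beta}\le5(1-t/2)^2T_k\le5T_k-\tfrac{15}4\,tT_k.$$

By (3.3),

$$T_{k+1}\le5T_k-\frac{\kappa_2}{\|c_k\|^2}.\tag{3.4}$$

Suppose that $T_k\|c_k\|^2\ge\kappa_2/2$ for all large $k$. Then (3.4) also holds at all large noncritical iterations, because $T_{k+1}\le2T_k$ there. Dividing by $5^{k+1}$ and summing gives $\sum5^{-k}\|c_k\|^{-2}<\infty$. This contradicts (3.1) and Lemma 3.1.

So there are arbitrarily large $K$ with $T_K\|c_K\|^2<\kappa_2/2$. Take one for which also $C_2k\|c_k\|^2<\kappa_2/2$ for all $k\ge K$. If iterations $K,\dots,k-1$ are noncritical, then

$$T_k\|c_k\|^2\le T_K\|c_K\|^2+C_2k\|c_k\|^2<\kappa_2,$$

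so iteration $k$ is noncritical by (3.3). By induction no iteration $k\ge K$ is critical, and $\operatorname{tr}B_k=O(k)$. □

**Theorem 3.3.** *Under (A1), (A2) and (3.1), problem (1.1) has a solution, and it is a limit point of $\{x_k\}$.*

**Proof.** By Lemma 3.1 it suffices to show that $\liminf\|Z^Tg_k\|=0$. Suppose instead that $\|Z^Tg_k\|\ge\varepsilon$ for all large $k$. By Lemma 3.2, $\|B_k\|\le Ck$.

For large $k$ and every trial radius, the step $v-\tau ZZ^Tg_k/\|Z^Tg_k\|$ with $\tau=\varepsilon/(2Ck)$ is feasible in (2.2). Hence

$$U\ge\tau\varepsilon-\|g_k\|\|v\|-Ck\left(\tau^2+\|v\|^2\right)-2L_1\|c_k\|\ge\frac{\varepsilon^2}{8Ck}\ge\Phi,$$

since $\|c_k\|$ and $\|v\|$ decay geometrically. Thus eventually $\theta^{\sup}=1$ in every trial. It follows that $\min\{1,\theta_0,\dots,\theta_{k-1}\}$ is eventually a constant $\theta_*>0$, and that

$$\theta_k=\min\{1,(1+\mathcal N(k+1)^{-1.1})\theta_*\}$$

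for large $k$. Consequently $\sum|\theta_{k+1}-\theta_k|<\infty$ and $\sum\operatorname{pred}_k=\infty$.

On the other hand, $|P_{k+1}-P(x_{k+1},\lambda_{k+1},\theta_k)|\le C'|\theta_{k+1}-\theta_k|$ for some constant $C'$. Strong induction using (2.3) gives

$$P_k\le P_0-\eta_1\sum_{j<k}\operatorname{pred}_j+C'\sum_{j<k}|\theta_{j+1}-\theta_j|.$$

This contradicts the boundedness of $\{P_k\}$. □

We turn to necessity. The following order property is known for the undamped update with a positive definite Hessian (see [16]).

**Lemma 3.4.** *Let $f$ be quadratic with Hessian $H$, possibly indefinite, and let $B_0\succeq H$. Then $B_{k+1}\succeq(1-t)B_k+tH\succeq H$ for all $k$, and the first trial step of every iteration is accepted.*

**Proof.** Suppose $B_k\succeq H$ and put $F=(1-t)B_k+tH\preceq B_k$. Then $\bar y=Fs$ and $s^TFs>0$. For every vector $\xi$,

$$\xi^TB_{k+1}\xi=\min_\tau\,(\xi+\tau s)^TB_k(\xi+\tau s)+\frac{(\xi^TFs)^2}{s^TFs}.$$

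Replacing $B_k$ by $F$ does not increase the right-hand side and turns it into $\xi^TF\xi$. This proves the first claim. The actual reduction of $P$ exceeds the predicted one by $\frac12\theta\,d^T(B_k-H)d\ge0$, so (2.3) holds with $j=k$. □

Fix a feasible point $x^*$ and let $\Pi$ be the orthogonal projector onto the range of $A$. For $a>0$ and $0<b\le1$, put

$$f(x)=\tfrac12b\|(I-\Pi)(x-x^*)\|^2-\tfrac12a\|\Pi(x-x^*)\|^2,\qquad B_0=I.\tag{3.5}$$

Then (A1) holds, $x^*$ is the solution, and Lemma 3.4 applies. Take unit vectors $n_1,n_2$ with $AA^Tn_1=\sigma^2n_1$ and $A^Tn_2=0$, and start in the plane

$$x=x^*+\xi_1n_1+\xi_2n_2.\tag{3.6}$$

If $m=1$, every point lies in such a plane.

We first study the iteration with the trust-region bounds omitted, and afterwards check that its steps satisfy them. By Lemma 3.4 it is then the run of Algorithm 2.1. It stays in the plane, because $B_k$ leaves $\operatorname{span}\{n_1,n_2\}$ invariant.

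The update (2.4) is invariant under linear changes of variables. We use the coordinates $u=\sqrt a\,\xi_1$ and $z=\sqrt b\,\xi_2$, in which $f=\frac12(z^2-u^2)$, and assume $u_0\ne0$. In these coordinates, let $R_k$ be the $(2,2)$ entry and $D_k$ the determinant of the $2\times2$ matrix representing $B_k$. Write the step as $\alpha_k(1,p_k)$, and put $\zeta_k=z_k/\alpha_k$. Then

$$\alpha_k=-(1-q_k)\pi_ku_0,\qquad R_0=1/b,\qquad D_0=1/(ab),\qquad p_0=-\zeta_0/R_0.$$

When the index $k$ is omitted, the subscript $+$ stands for $k+1$.

**Lemma 3.5.** *Put $\gamma=(D+\zeta^2)/R$, $\mu=\max\{1/5,(p^2-1)/\gamma\}$ and $r=tp-(1-t)\zeta$. Then*

$$D_+=\mu D,\qquad R_+=\frac{D+r^2/\mu}{\gamma},\qquad p_+=p-\frac{r+\zeta_+}{R_+}.\tag{3.7}$$

*If $|p|<1$, then $\mu=1/5$ and $t=0.8\gamma/(\gamma+1-p^2)$.*

**Proof.** The optimality condition of (2.2) is $(Bs)_2=-z$. The identity $R\beta=Ds_1^2+(Bs)_2^2$ gives $\beta=\alpha^2\gamma$. Also $s^Ty=\alpha^2(p^2-1)$, $s^T\bar y=\mu\beta$ and $\bar y_2=\alpha r$. The formulas for $t$, $D_+$ and $R_+$ now follow from (2.4).

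The secant equation gives $(B_+)_{21}+R_+p=r$, and the next optimality condition gives $(B_+)_{21}+R_+p_+=-\zeta_+$. Subtracting yields the formula for $p_+$. □

**Theorem 3.6.** *Suppose that (3.1) fails, and let $0<\varepsilon\le1/2$. Then $a$ and $b$ in (3.5) can be chosen so that the following holds for every starting point (3.6) with*

$$\varepsilon\le|\xi_2/\xi_1|\le1/\varepsilon,\qquad\|x_0-x^*\|\le0.8\Delta_{\min}.$$

*All trial steps are accepted, $\liminf5^{-k}\|B_k\|>0$, and $x_k\to x^*+\bar\xi n_2$ with $|\bar\xi-\xi_2|\le\varepsilon|\xi_2|$. In particular, (A2) holds and the limit is not substationary.*

**Proof.** Put $E=4/(b\varepsilon)^2$ and $\underline R_k=(E+5^k)/(2b(E+1))$. Splitting the sum at $5^k=E$ gives $\sum1/\underline R_k\le2b(\log_5E+4)$. Fix $b$ so small that

$$3\sum_k1/\underline R_k\le\varepsilon(1-\bar q).\tag{3.8}$$

Below, $C$ denotes constants independent of $a$, $k$ and the starting point. We prove by induction that, if $a$ is large, then

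$$|z_j-z_0|\le\varepsilon|z_0|\quad(j\le k),\qquad|p_j|\le\tfrac12,\quad t_j\le\frac{C}{a\,5^j\pi_j^2}\quad(j<k).\tag{3.9}$$

Since (3.1) fails, the bounds on $t_j$ sum to at most $1/12$ when $a$ is large.

Assume (3.9). For $j<k$ we have $r_j=-\zeta_j(1-t_jz_{j+1}/z_j)$, so $(1-6t_j)\zeta_j^2\le r_j^2\le\zeta_j^2$. Also $D_j/\zeta_j^2\le4\cdot5^{-j}D_0u_0^2/z_0^2\le5^{-j}E$. Hence

$$\frac{R_{j+1}}{R_j}=\frac{D_j+5r_j^2}{D_j+\zeta_j^2}\ge(1-6t_j)\frac{E+5^{j+1}}{E+5^j}.$$

The product telescopes, so $R_j\ge\underline R_j$ for $j\le k$. By (3.7), for $i\le k$,

$$|p_i|\le2\sum_{j\le i}\frac{|\zeta_j|}{\underline R_j}\le3|z_0|\sum_{j\le i}\frac1{|\alpha_j|\underline R_j}.\tag{3.10}$$

Since $\sum_{i\ge j}|\alpha_i|=|u_j|\le|\alpha_j|/(1-\bar q)$, (3.8) and (3.10) give

$$|z_{k+1}-z_0|\le\sum_{i\le k}|p_i\alpha_i|\le\varepsilon|z_0|.\tag{3.11}$$

Next, $|\zeta_j|\le Ca^{-1/2}/\pi_j$, $D_j\le C/a$ and $1/\underline R_j\le C5^{-j}$ for $j\le k$. The constants here do not depend on the constant in (3.9). So (3.10) gives $|p_k|\le Ca^{-1/2}\sum5^{-j}\pi_j^{-2}\le1/2$ for large $a$. Then $t_k\le2\gamma_k\le Ca^{-1}5^{-k}\pi_k^{-2}$, which fixes the constant in (3.9) and completes the induction.

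By (3.11), $z_k$ converges as stated. In the original variables every step has length at most $\|x_0-x^*\|$, so the trust-region bounds are satisfied. Finally, $R_k\ge\underline R_k$ gives the growth of $B_k$. □

The results of this section combine as follows.

**Theorem 3.7.** *Fix the constraints and the weights $\{\nu_k\}$. The following statements are equivalent.*

*(i) For every $f$ satisfying (A1), every infinite run of Algorithm 2.1 satisfying (A2) has a stationary limit point.*

*(ii) The same holds with "substationary" in place of "stationary".*

*(iii) $\sum5^{-k}\pi_k^{-2}=\infty$.*

*For $\nu_k\equiv1$, they hold if and only if $\sigma^2\ge\sqrt5-1$.*

**Proof.** Clearly (i) implies (ii). Theorem 3.6 shows that (ii) implies (iii), and Theorem 3.3 that (iii) implies (i). If $\nu_k\equiv1$, the series is geometric with ratio $(1+\sigma^2)^2/5$. □

## 4. Failure from almost every starting point

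Theorem 3.6 leaves out two cones of starting points. We now remove them for (1.2), with $\nu_k\equiv1$ and $\sigma^2=\delta\le0.01$. This is (3.5) with $a=1/\delta$ and $b=1$, and $q_k=q=1/(1+\delta)$.

The *state* $X=(\zeta,p,R,D)$ evolves by (3.7) and $\zeta_+=(1+\delta)(\zeta+p)$. The initial state is $(-p_0,p_0,1,\delta)$, where $p_0$ is a fixed multiple of $\xi_2/\xi_1$. The recursion commutes with $(\zeta,p)\mapsto(-\zeta,-p)$, so we take $p_0>0$.

The first step gives $\zeta_1=0$, $r_0=p_0$ and

$$\mu_0=\max\Big\{\frac15,\frac{p_0^2-1}{p_0^2+\delta}\Big\},\qquad R_1=\frac{\delta+p_0^2/\mu_0}{\delta+p_0^2}\in(1,5),\qquad p_1=p_0\Big(1-\frac1{R_1}\Big).$$

Since $R_1\le1/\mu_0$,

$$0<p_1\le\min\{0.8p_0,\ (1+\delta)/p_0\}.\tag{4.1}$$

Hence $p_1^2\le0.808$ and $t_1\le5\gamma_1\le5\delta$. The second step gives

$$\zeta_2=(1+\delta)p_1,\quad p_2=p_1\Big(1-\frac{1+\delta+t_1}{R_2}\Big),\quad R_2=R_1+\frac{5t_1^2p_1^2}{\gamma_1}=R_1+O(\delta),\quad D_2\le\delta.\tag{4.2}$$

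Put $h=\zeta_+-\zeta=\delta\zeta+(1+\delta)p$. If $|p|<1$, then $r=tq\zeta_+-\zeta$ and

$$p_+=p-\frac{h+tq\zeta_+}{R_+},\qquad h_+=(1+\delta)(h+p_+-p).\tag{4.3}$$

If also $\zeta\ne0$, put $w=h/\zeta$, $e=D/\zeta^2$ and $G=5(1-tq(1+w))^2$. For $w\ne-1$, Lemma 3.5 and (4.3) give

$$\frac{R_+}R=\frac{e+G}{e+1},\qquad\frac{\gamma_+}\gamma=\frac{e/5+(1+w)^2}{e+G},\qquad e_+=\frac e{5(1+w)^2},\tag{4.4}$$

$$w_+=(1+\delta)\Big(1-\frac1{R_+}\Big)\frac w{1+w}-\frac t{R_+}.\tag{4.5}$$

For $w>0$, put $W=\gamma/(wR)$ and $L=(1+tq(1+w)/w)/R_+$. Then

$$h_+=(1+\delta)(1-L)h,\qquad w_+=(1+\delta)(1-L)\frac w{1+w}.\tag{4.6}$$

Let $\mathcal T$ be the set of states with

$$\zeta\ne0,\qquad|p|<0.9,\qquad w>0,\qquad\max\{w,\gamma,e,1/R,W\}<0.01.$$

**Lemma 4.1.** *If an orbit enters $\mathcal T$, then $|p_k|<1$ from then on, $|h_k|\to\infty$, $z_k$ has a nonzero limit, and $5^{-k}R_k$ has a positive limit.*

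**Proof.** Consider a state satisfying the conditions of $\mathcal T$ with $0.95$ in place of $0.9$. Then $t\le8.3\gamma$ and $G\ge4.19$. By (4.4) and (4.6),

$$R_+\ge4.1R,\quad\gamma_+\le\gamma/4,\quad e_+\le e/5,\quad L\le\frac{1/R+8.4W}{4.1}<0.023,\quad0<w_+<0.01,\quad W_+\le W/4.$$

Also $|p_+-p|\le|\zeta|/R\le(\gamma/R)^{1/2}$. These increments sum to less than $0.02$, so the estimates hold at all later steps.

In particular, $\sum(L_k+t_k+e_k)<\infty$. By (4.4), $5^{-k}R_k$ has a positive limit. By (4.6), $q^kh_k$ has a nonzero limit. Since $p_k$ is bounded, $z_k$ converges to some $\bar z$. Now $\alpha_kh_k=(1+\delta)z_{k+1}-z_k\to\delta\bar z$, so $\bar z\ne0$. □

**Lemma 4.2.** *For each $\eta\in(0,1)$ there is $\delta(\eta)>0$ such that, if $0<\delta\le\delta(\eta)$ and $p_0\in[\eta,1/\eta]$, then $|p_k|<1$ for all $k\ge1$ and the orbit enters $\mathcal T$.*

**Proof.** By (4.2), $X_2$ extends continuously to $\delta=0$. With $\chi=\min\{0.8,p_0^{-2}\}$, the limiting state satisfies

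$$D_2=0,\qquad R_2=\frac1{1-\chi},\qquad0<\zeta_2\le\sqrt\chi,\qquad p_2=\chi\zeta_2.$$

The conditions defining $\mathcal T$ are open. By continuity and compactness, it suffices to prove the claim for the recursion with $\delta=0$ and $D=0$, started from this state.

In that recursion $h=p$. Put $\Gamma=\gamma/(1-p^2)$ and $V=\Gamma/(wR)$. Then $t=0.8\Gamma/(1+\Gamma)$, and

$$R_+=GR,\qquad L\le\frac{1/R+0.8(1+w)V}{G}.$$

As long as $L<1$, we have $0<p_+=(1-L)p<p$ and

$$0<w_+\le\frac w{1+w},\qquad\Gamma_+\le\frac{(1+w)^2}G\,\Gamma,\qquad V_+\le\frac{(1+w)^3}{G^2(1-L)}\,V.\tag{4.7}$$

At $k=2$ we have $w_2=\chi$ and $\Gamma_2\le\chi/(1+\chi+\chi^2)\le20/61$. Hence

$$t_2\le\frac{0.8\chi}{(1+\chi)^2},\qquad G_2\ge\frac{5(1+\chi/5)^2}{(1+\chi)^2}\ge2.07.$$

Since $(1+\chi)^2(1-\chi)\le32/27$, we get $R_3\ge4.2$ and $L_2\le1.8/R_3\le3/7$. Therefore $w_3\le4/9$, $\Gamma_3\le0.52$ and

$$V_3\le\frac7{100}\cdot\frac{(1+\chi)^2}{1+\chi+\chi^2}\cdot\frac{1+\chi}{(1+\chi/5)^4}\cdot(1-\chi)(1+\chi)^4\le\frac7{100}\cdot\frac43\cdot\frac{10}9\cdot2.63<0.28.$$

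In each row of the following table, the first four bounds imply the last two. By (4.7), either row then implies the first four bounds of the second row at the next index.

| $k$ | $w\le$ | $\Gamma\le$ | $R\ge$ | $V\le$ | $G\ge$ | $L\le$ |
|---|---|---|---|---|---|---|
| $3$ | $4/9$ | $0.52$ | $4.2$ | $0.28$ | $1.82$ | $0.31$ |
| $\ge4$ | $4/13$ | $0.60$ | $7.6$ | $0.37$ | $1.84$ | $0.29$ |

For $k\ge4$ we obtain $\Gamma_+\le0.93\,\Gamma$, $V_+\le0.94\,V$, $R_+\ge1.84R$ and $1/w_+\ge1+1/w$. Also $0<p_k\le p_2\le0.8^{3/2}$. So the orbit enters $\mathcal T$. □

For the remaining slopes, $z_k$ may change sign.

**Lemma 4.3.** *There is $\eta\in(0,0.005]$ with the following property. If $0<\delta\le\eta$ and $p_0\notin[\eta,1/\eta]$, then $|p_k|<1$ for all $k\ge1$. Moreover, either the orbit enters $\mathcal T$, or for all $k\ge2$,*

$$\zeta_k>0,\quad|p_k|\le\tfrac12,\quad0\le w_k\le0.85,\quad\gamma_k<0.01,\quad e_{k+1}\le0.36e_k,\quad\frac{R_{k+1}}{R_k}\ge\frac{e_k+4.9}{e_k+1}.\tag{4.8}$$

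**Proof.** The symbols $O$ and $o$ refer to $\eta\to0$ and are uniform in $\delta$ and $p_0$. By (4.1) and (4.2),

$$\zeta_2>0,\quad1<R_2<6,\quad\gamma_2=O(\eta),\quad p_2=O(\eta),\quad-O(\eta)\le w_2=\delta+p_2/p_1\le0.85.$$

Let $j\le\infty$ be the first index $j\ge2$ with $w_j<-1/4$. For small $\eta$, induction using (4.3)–(4.5) shows that, for $2\le k<j$,

$$t_k\le2\gamma_k,\quad4.9\le G_k\le5,\quad\gamma_{k+1}\le0.7\gamma_k,\quad e_{k+1}\le0.36e_k,\quad R_{k+1}\ge R_k,$$

$$\zeta_{k+1}>0,\qquad w_{k+1}\le0.85,\qquad|p_{k+1}-p_k|\le\sqrt{\gamma_k}.$$

The last bound keeps $p_k=O(\sqrt\eta)$, which closes the induction. Note that $R_{k+1}\ge2.9R_k$ whenever $e_k\le1$.

*Case 1: $j=\infty$.* Then $R_k\to\infty$. If some $w_k$ were negative, (4.5) would make all later ones negative, with $|w_+|\ge(1+\delta)(1-1/R_+)|w|$. This would force $w_k\to-\infty$. Hence (4.8) holds.

*Case 2: $j<\infty$.* Put $\omega_k=\max\{-w_k,0\}$. By (4.5), there is an absolute constant $C$ such that $\omega_2\le C\eta$ and

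$$\omega_{k+1}\le(1+\delta)\Big(1-\frac1{R_{k+1}}\Big)\frac{\omega_k}{1-\omega_k}+C\eta\qquad(2\le k<j).\tag{4.9}$$

Let $i$ be the first index $i\ge2$ with $e_i\le1$ or $i=j$. Since $R_+/R\le1+4/e$,

$$R_k\le\bar R:=6\prod_{l\ge0}\left(1+4\cdot0.36^l\right)\qquad(2\le k\le i).$$

For small $\eta$, induction in (4.9) gives $\omega_k\le2\bar RC\eta$ for $2\le k\le i$. After index $i$ we still have $\omega_{k+1}\le2\omega_k+C\eta$ for $k<j$. As $\omega_j>1/4$, it follows that $j-i\to\infty$ when $\eta\to0$. Hence $e_j=o(1)$ and $1/R_j=o(1)$. Also $\omega_j\le0.35$ by (4.9). Thus

$$h_j<0,\qquad2.8\le\zeta_j/|h_j|\le4,\qquad D_j=o(h_j^2),\qquad h_j^2/R_j\le\gamma_j=o(1).$$

We claim that, for $0\le l\le110$,

$$h_{j+l}=(1+o(1))h_j,\quad\zeta_{j+l}=\zeta_j+(l+o(1))h_j,\quad R_{j+l}\ge2^{-l}R_j,\quad p_{j+l}=o(1).$$

If this holds for $l$, then $\gamma_{j+l}=O(h_j^2/R_j)=o(1)$, and so $t_{j+l}=o(1)$. Lemma 3.4 gives $R_+\ge(1-t)R\ge R/2$. By (4.3), $p_+-p=O(|h_j|/R_j)$, which is both $o(|h_j|)$ and $o(1)$. This proves the claim for $l+1$.

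At $l=110$ we have $1/108<w<1/105$, while $p,\gamma,e,1/R$ and $W$ are all $o(1)$. This state lies in $\mathcal T$. □

Fix this $\eta$, put $\delta_0=\min\{\eta,\delta(\eta)\}$, and fix $\delta\in(0,\delta_0]$. Let $\mathcal E$ be the set of $p_0>0$ whose orbit never enters $\mathcal T$. The next proof uses the sequence-space construction of stable manifolds, as in [7].

**Lemma 4.4.** *The set $\mathcal E$ has no accumulation point in $(0,\infty)$.*

**Proof.** By Lemmas 4.2 and 4.3, every update after the first is damped. Hence each $X_k$ is continuous in $p_0$, and analytic except at $p_0^2=(5+\delta)/4$, where the formula for $\mu_0$ changes. The set $\mathcal E$ is closed in $(0,\infty)$ and misses $[\eta,1/\eta]$, which contains that point.

Let $p^*\in\mathcal E$. The following estimates are uniform for $p_0\in\mathcal E$ near $p^*$. By (4.8), $e_k\to0$ and $1/R_k=O(2.9^{-k})$. Since $w_+\le(1+\delta)w/(1+w)$ and $\delta\le0.005$, eventually $w_k<0.01$. The orbit avoids $\mathcal T$, so eventually $w_k\le100\gamma_k/R_k$. Thus $\zeta_k$ is bounded and

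$$Y_k:=(h_k,\ 1/R_k,\ D_k)=O(2.9^{-k}).\tag{4.10}$$

For $p_0=p^*$, the sequence $\zeta_k$ tends to some $\zeta^*>0$.

Use $(\zeta,Y)$ as coordinates for the state. Near $(\zeta^*,0)$ we have $|p|<1$ and $t=O(1/R)$. So by (4.3) and (4.4) the recursion is analytic there and has the form

$$\zeta_+=\zeta+h,\qquad Y_+=\Lambda Y+\Xi(\zeta,Y),\qquad\Lambda=\operatorname{diag}(1+\delta,\tfrac15,\tfrac15),\qquad\Xi=O(\|Y\|^2).$$

In the Banach space of sequences $(Y'_l)_{l\ge0}$ with norm $\sup_l2^l\|Y'_l\|$, consider the equations

$$Y'_{l+1}-\Lambda Y'_l=\Xi\Big(\zeta+\sum_{i<l}h'_i,\ Y'_l\Big),\qquad l\ge0,$$

where $h'_i$ is the first component of $Y'_i$, and the last two components of $Y'_0$ have prescribed values $(\varrho,D)$. This system is analytic in the sequence and in the parameters $(\zeta,\varrho,D)$. Its linearization at the zero sequence is invertible, since $1/5<1/2<1+\delta$: the last two components are solved forwards and the first backwards.

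By the analytic implicit function theorem, the system has a unique small solution for parameters near $(\zeta^*,0,0)$. Its component $h'_0=\hat h(\zeta,\varrho,D)$ is analytic.

Take $K$ large and $p_0$ near $p^*$. If $p_0\in\mathcal E$, then by (4.10) the sequence $(Y_{K+l})_l$ is that small solution. Hence

$$h_K-\hat h(\zeta_K,1/R_K,D_K)=0.\tag{4.11}$$

Conversely, if (4.11) holds, the orbit coincides with the small solution from index $K$ on. Then $h_k\to0$, and $p_0\in\mathcal E$ by Lemma 4.1.

So, near each of its points, $\mathcal E$ is the zero set of an analytic function of $p_0$. Every accumulation point of $\mathcal E$ is therefore an interior point. The set of accumulation points is open and closed in $(0,\infty)$ and misses $[\eta,1/\eta]$, so it is empty. □

**Theorem 4.5.** *Let $0<\delta\le\delta_0$, and apply Algorithm 2.1 to (1.2) with $\nu_k\equiv1$ and $B_0=I$.*

*(i) If $\sigma=\sqrt\delta$, there are countably many lines through the origin such that, for every $x_0$ off these lines with $\|x_0\|_\infty\le\Delta_{\min}$, the iterates converge to a feasible point that is not substationary. All trial steps are accepted, and $\liminf5^{-k}\|B_k\|>0$.*

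*(ii) If $\sigma^2\ge\sqrt5-1$, then from every $x_0\in\mathbb R^2$ the iterates reach the solution or converge to it.*

**Proof.** (i) Exclude the two axes and the lines with $|p_0|\in\mathcal E$. By Lemma 4.4 these are countably many. Every other orbit enters $\mathcal T$, so Lemma 4.1 applies.

It remains to check the trust-region bounds. Each step changes $\xi_1$ by at most $\delta\Delta_{\min}$. The first step changes $\xi_2$ by at most $\Delta_{\min}$, since it ends at $\xi_2=0$. Each later step changes $\xi_2$ by $|p_k\alpha_k|\le\sqrt\delta\,\Delta_{\min}$. So the bounds hold, and Lemma 3.4 gives acceptance.

(ii) Work in the coordinates $(u,z)$. Lemma 3.4 gives $\Delta_k=\Delta_{\min}$ and $B_k\succeq\operatorname{diag}(-1,1)$, whether or not the trust region is active. Hence $R\ge1$ and $D\le D_0=\delta$. Moreover, $B_{21}^2\le(B_{11}+1)(R-1)$ and $B_{11}=(D+B_{21}^2)/R$, which imply $(B_{21}/R)^2\le1+\delta$.

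The value $z_+$ lies between $z$ and $(1-1/R)z-(B_{21}/R)(u_+-u)$. Therefore

$$|z_+|\le|z|+\sqrt{1+\delta}\,|u_+-u|.$$

Since $u_k$ moves monotonically towards zero, $|z_k|$ converges. Thus an infinite run satisfies (A2), and by Lemma 3.1 and Theorem 3.3 it converges to the origin. □

**Remark.** These runs do not contradict [3, Theorem 3.16], because its assumption (AS3), the boundedness of $B_k$, fails. All its other hypotheses can be met. Only (AS5) needs comment. It imposes a condition when $\|c_k\|>-\Psi_k/(4L_1)$, where $\Psi_k=(g_k+A\lambda_k)^Ts+\frac12s^TB_ks$.

In a run from (i) with $c_0>0$ we have $\Psi_k=O(c_k)$, since $p_k$ and $\gamma_k$ are bounded. Replacing $f$ by $f+Kc$ changes neither the steps nor the matrices, and lowers $\Psi_k$ by $K(1-q)c_k$. For large $K$, (AS5) therefore holds vacuously along the run.

## 5. A numerical check

We report no computer experiments. However, one entry of [3, Table 1] can be recomputed by hand, and it shows the linear rate on which our analysis rests.

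Problem 53 of [6] has linear constraints with

$$A^TA=\begin{pmatrix}10&0&3\\0&6&2\\3&2&2\end{pmatrix},\qquad c_0=(8,0,0)^T.$$

The least eigenvalue is $\sigma^2\approx0.357685$. Untruncated normal steps give $c_k=(I+A^TA)^{-k}c_0$, so $\|c_k\|_\infty\approx2.0361\cdot1.357685^{-k}$ for large $k$. At the 49th iterate, $k=48$, this is $8.599\times10^{-7}$. The table in [3] reports 49 iterations and $\|c\|_\infty=8.5989074\times10^{-7}$.

This standard test problem thus lies below the threshold $\sqrt5-1\approx1.236$. Its objective is convex, so the negative curvature used in our examples is absent. By Theorem 3.6, with the same equality constraints and a suitable objective (3.5), the algorithm fails from some starting points arbitrarily close to the solution.

## 6. Discussions

Within the class (A1)–(A2), Powell's update can replace the boundedness assumption of [3] exactly when (3.1) holds. With a constant weight $\nu$ this requires $\nu\le\sigma^2/(\sqrt5-1)$, so no fixed weight is safe for all scalings of the constraints. Any weights with $\nu_k\to0$ satisfy (3.1) for every $A$, and they keep (2.1) strictly convex. Changing $M$, $\mathcal N$ or the multiplier estimates does not help, since in our examples the actual reduction is always at least the predicted one.

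The results have the following limits. Theorem 3.3 retains hypothesis (A2) and does not cover nonlinear constraints or bounds. When $A$ has unequal singular values, the starting points of Theorem 3.6 lie in a proper affine subspace, and we do not know whether failure on a set of positive measure is always possible. Finally, the constant $\delta_0$ in Theorem 4.5 is not explicit, and it remains open whether failure from almost every starting point can occur for every $\sigma^2<\sqrt5-1$.
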